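\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}
\title{Stable Identifiability in Log-Bilinear\\ Conditional Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many methods of representation learning model a log-conditional density by an
inner product $w(y)^\top h(x)$. If the fit is exact, $h$ recovers the true
representation up to an affine map. For approximate fits this can fail, and the
known guarantee in terms of likelihood needs a lower bound on all
probabilities, which is typically exponentially small in the dimension and in
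the signal-to-noise ratio. We prove that a Poincar\'e inequality and local
moment conditions on the true model can replace this lower bound. The recovery
error is then at most a constant times the Kullback--Leibler divergence, or the
score matching loss. The constant does not depend on the dimension and is
linear in the Poincar\'e constant. The likelihood bound holds for arbitrary
measurable features of the correct dimension. Gaussian examples show that the
bound is optimal. They also show that the correct dimension is essential: a
single redundant feature changes the dependence on the signal-to-noise ratio
from linear to exponential. We derive consequences for nonlinear independent
component analysis and for softmax models.
\end{abstract}

\section{Introduction}
A common way to learn a representation of data $x$ is to predict another
variable $y$ through the inner product of two feature maps, $w(y)$ and $h(x)$.
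\citet{SH} fitted such a model to the log-conditional density by score
matching. They showed that an exact fit solves nonlinear \emph{independent
component analysis} (ICA), in the sense that the sufficient statistics of the
sources are an affine function of $h(x)$. Results of this kind go back to
\citet{HM} and now cover energy-based models \citep{KMKH} and language models
\citep{RMK}. They are a principal theoretical justification for reading
information from a network with a linear probe.

No trained model fits exactly, so the justification needs an approximate
version. Here the known results are discouraging. \citet{N25} constructed
models that are arbitrarily close in Kullback--Leibler (KL) divergence and have
dissimilar representations. \citet{N26} showed that a distance between logits
does control the representation, and that the KL divergence bounds this
distance when all probabilities are bounded away from zero. However, when $x$
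is informative about $y$, almost every pair $(x,y)$ is exponentially unlikely.
The identifiability proofs compare logits at such pairs, while the training
loss hardly depends on them.

This paper gives a stability theorem that uses only the likely pairs. We write
the true distribution as a mixture of product distributions. On each component
we show that a small loss makes the true representation nearly affine in the
learned one. We then show that these affine maps agree with each other if the
mixing distribution satisfies a Poincar\'e inequality. Neither step loses a
factor depending on the dimension. For $d$ Gaussian sources with
signal-to-noise ratio $\sigma^2\ge1$, the result is
\[
 \text{recovery error}\ \le\ C\sigma^2\times\text{KL divergence},
\]
with an absolute constant $C$. In the same model, the density ratio
$p(y|x)/p(y)$ at a typical independent pair is $\exp(-\Theta(d\sigma^2))$.

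We also prove that the bound is attained. Finally, we show that it breaks down
if the learned model has $d+1$ features instead of $d$: a loss of order
$\exp(-\sigma^2/4)$ is then compatible with a constant recovery error. Exact
identifiability theory does not distinguish these two situations.

\section{Stability of the Learned Representation}
We first define the model and the recovery error. We then introduce the
decomposition in terms of which the assumptions are stated, and give the main
theorem. Throughout, $|\cdot|$ is the Euclidean or Hilbert norm, and
$\|\cdot\|$ is the Frobenius norm.

\paragraph{Problem Formulation:}
Suppose that $(x,y)$ has the joint distribution
\begin{equation}\label{true}
 P(dx,dy)=\exp\big(s(x)^\top u(y)\big)\,\mu(dx)\,\nu(dy),
\end{equation}
where $\mu,\nu$ are $\sigma$-finite measures on arbitrary spaces and $s,u$ take
values in $\R^d$. Equivalently, $p(y|x)\propto\exp(s(x)^\top u(y))$ with respect
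to $\nu$, and the marginal of $x$ is arbitrary. We call $s$ the true
representation. A \emph{model with $k$ features} is
\begin{equation}\label{model}
 q(y|x)\propto\exp\big(w(y)^\top h(x)+b(y)\big),
\end{equation}
where $h,w$ are measurable maps into $\R^k$ and $b$ is measurable. We measure
its fit by
\[
 \KL=\E\log\frac{p(y|x)}{q(y|x)}
 \qquad\text{or}\qquad
 J=\E\big|\nabla_y\log q(y|x)-\nabla_y\log p(y|x)\big|^2 .
\]
The first is the excess cross-entropy. The second is twice the excess score
matching loss. Whenever $J$ appears, $y$ is a Euclidean variable of any
dimension $d_y$, the maps $u,w,b$ are differentiable, and $q$ need not be
normalizable. We write $\nabla u$ for the $d\times d_y$ Jacobian.

\paragraph{Localization by Gaussian Noise:}
Let $g\sim N(0,I_d)$ be independent of $(x,y)$, and put
\[
 m=s(x)+u(y)+g .
\]
This variable is used only in the analysis. The identity
\[
 s^\top u-\tfrac12|m-s-u|^2=\big(m^\top s-\tfrac12|s|^2\big)
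 +\big(m^\top u-\tfrac12|u|^2\big)-\tfrac12|m|^2
\]
shows that \emph{$x$ and $y$ are independent given $m$}, with distributions
\begin{equation}\label{tilt}
 \mu_m\propto e^{m^\top s-|s|^2/2}\mu,\qquad
 \nu_m\propto e^{m^\top u-|u|^2/2}\nu .
\end{equation}
Both normalizing constants are finite for every $m$, because the density of $m$
is everywhere finite. This is the Hubbard--Stratonovich transformation; see
\citet{Eldan} and \citet{BB} for related uses in functional inequalities. We
write $\E_m$, $\Cov_m$ and $\Var_m$ for moments given $m$, and set
$\bar s=s-\E_ms$ and $\bar u=u-\E_mu$.

\paragraph{Assumptions on the True Model:}
Our global assumption says that the distribution of $m$ has no bottleneck:
\begin{itemize}
\item[(P)] For some $L\ge1$, $\Var f(m)\le L^2\,\E|\nabla f(m)|^2$ for all
bounded locally Lipschitz $f$.
\end{itemize}
In the Gaussian example of Section~\ref{sec:lower}, $L$ is comparable to the
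standard deviation of one source. We define the recovery error on this scale:
\[
 \Err(h)=\inf_{A,a}\ \E\min\Big\{1,\ \frac{|Ah(x)+a-s(x)|^2}{L^2}\Big\},
\]
where $A\in\R^{d\times k}$ and $a\in\R^d$. The squared errors of the $d$
coordinates are summed, not averaged.

Next, fix $K\ge1$ and $0<\kappa\le1$, and consider the following conditions on
a point $m$:
\begin{itemize}
\item[(R1)] $K^{-1}I\preceq\Cov_m(s)\preceq KI$, and
$\Var_m(\bar s^\top B\bar s)\le K\|B\|^2$ for every matrix $B$.
\item[(R2)] $\Cov_m(u)\succeq\kappa^2I$, and
$\E_m(\theta^\top\bar u)^4\le K\big(\E_m(\theta^\top\bar u)^2\big)^2$ for every
vector $\theta$.
\item[(R3)] $\E_m[\nabla u\,\nabla u^\top]\succeq\kappa^2I$.
\end{itemize}
They need not hold everywhere. Let $\pi_{\KL}$ be the probability that (R2)
fails at $m$, or that (R1) fails at some point within distance one of $m$.
Define $\pi_J$ in the same way with (R3) in place of (R2).

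\begin{theorem}\label{main}
Suppose that (P) holds. Then every model with $d$ features satisfies
\[
 \Err(h)\le CL^2\Big(\frac{\KL}{\kappa^2}+\pi_{\KL}\Big)
 \qquad\text{and}\qquad
 \Err(h)\le CL^2\Big(\frac{J}{\kappa^2}+\pi_J\Big),
\]
where $C$ is bounded by a fixed polynomial in $K$. In particular, $C$ does not
depend on $d$.
\end{theorem}

Appendix~\ref{app:main} contains the proof. The theorem places no bound on the
logits and no smoothness, invertibility or moment condition on $h$. Hence any
excess risk bound for a training procedure becomes a recovery bound. In most of
our examples $\pi_{\KL}=\pi_J=0$.

The following example explains the role of (P). Suppose that two sets satisfy
$P(1_E(x)\ne1_{E'}(y))=\epsilon$, and that $|\theta^\top u|\le1$. The model
$h=s+\theta1_E$, $w=u$, $b=-1_{E'}\theta^\top u$ changes the logits by at most
one, and only on an event of probability $\epsilon$. Thus $\KL\le\epsilon$,
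although the representation has been shifted on one side of the bottleneck.

\paragraph{Outline of the Argument:}
There are two difficulties. First, the KL divergence penalizes large negative
logit errors only linearly, so perturbation theory for low-rank matrices does
not apply to it. We use a reweighting argument that improves the alignment of
the two models one scale at a time. Second, the local affine maps lie in a
noncompact group, and two typical localizations have almost no overlap in high
dimension. We therefore differentiate a robust local regression with respect to
$m$, and embed the group in a Hilbert space in order to apply (P). The passage
from local frames to a global one follows the geometric rigidity method of
\citet{FJM} in nonlinear elasticity.

\section{Lower Bounds}\label{sec:lower}
We now show that Theorem~\ref{main} cannot be improved, even for Gaussian data.

\paragraph{Gaussian Model:}
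For $\sigma\ge1$, let
\begin{equation}\label{gauss}
 s\sim N(0,\sigma^2I_d),\qquad y=u=s+N(0,I_d),
\end{equation}
and let $x$ be any invertible mixture of $s$. Then (P) holds with
$L^2=4\sigma^2+2$. Given $m$, the vectors $s$ and $u$ are Gaussian with
covariances $(2+\sigma^{-2})^{-1}I$ and $I/2$. So (R1)--(R3) hold everywhere
with $K=3$ and $\kappa^2=1/2$, and every model with $d$ features satisfies
\begin{equation}\label{gaussbound}
 \Err(h)\le C\sigma^2\min\{\KL,J\}.
\end{equation}
To vary $\kappa$ when $d\ge2$, we may \emph{weaken} the second coordinate,
replacing it by $s_2\sim N(0,1)$, $y_2=\kappa_0s_2+N(0,1)$ and
$u_2=\kappa_0y_2$, where $0<\kappa_0\le1$. The same $L$ and $K$ are then valid,
with $\kappa^2=\kappa_0^2/2$.

\paragraph{Optimality of the Bound:}
The constants $c,C>0$ in this section are absolute.

\begin{theorem}\label{sharp}
(a) In the model \eqref{gauss}, for every $0<\tau\le1/2$ there is a smooth
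model with $d$ features such that $\Err(h)\ge c\tau^2$ and
$\max\{\KL,J\}\le C\tau^2/L^2$.

(b) In the weakened model, for every $0<\tau\le1/(8\sigma)$ there is a smooth
model with $d$ features such that $\Err(h)\ge c\tau^2$ and
$\max\{\KL,J\}\le C\kappa^2\tau^2/L^2$.
\end{theorem}

Here smoothness of $h$ refers to its dependence on $s$. Part (b) shows that the
factor $L^2/\kappa^2$ is optimal in both parameters at once. Part (a) and
\eqref{gaussbound} determine the worst recovery error at loss level $\delta$:
it is of order $\min\{1,\sigma^2\delta\}$, for all $d$, $\sigma$ and $\delta$.

\paragraph{Effect of One Redundant Feature:}
If the fit in \eqref{gauss} is exact, then $s$ is an affine function of $h$
whatever the number of features. One might expect the same of
\eqref{gaussbound}, since additional features give a linear probe more freedom.
This is false.

\begin{theorem}\label{extra}
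In the model \eqref{gauss}, there is a smooth model with $d+1$ features such
that $\Err(h)\ge c$ and $\max\{\KL,J\}\le Ce^{-\sigma^2/4}$.
\end{theorem}

The redundant feature lets the model move from one linear encoding of a source
to another without changing any likely logit. Both theorems are proved in
Appendix~\ref{app:lower}.

\section{Consequences for Representation Learning}
This section verifies the assumptions in three further settings. The proofs are
in Appendix~\ref{app:cor}.

\subsection{Nonlinear Independent Component Analysis}
\paragraph{Connection to the ICA Model:}
In the model of \citet{SH}, $x$ is an invertible mixture of sources which,
given $y$, are independent and follow exponential families with natural
parameters $\lambda(y)$. This is \eqref{true}, with $u=\lambda(y)$ and with $s$
the vector of sufficient statistics. Their condition (I5) asks that a sum of
matrices $\nabla\lambda\nabla\lambda^\top$ be invertible, and (R3) is its local
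quantitative form. The sources stay independent under $\mu_m$, so (R1) reduces
to bounds on their individual variances and fourth moments.

Independence is not needed, however. The next result covers a nonparametric
class of models.

\begin{corollary}\label{logconcave}
Suppose that under \eqref{true} the pair $(s,u)$ has a density $e^{-V}$ on
$\R^{2d}$, with $V\in C^2$ and $\sigma^{-2}I\preceq\nabla^2V\preceq MI$. Put
$L^2=2\sigma^2+1$. Every model with $d$ features satisfies
$\Err(h)\le CL^2\,\KL$, where $C$ is polynomial in $M$. If $y=u$, it also
satisfies $\Err(h)\le CL^2J$.
\end{corollary}

A scalar auxiliary variable, such as a time index, is also enough.

\begin{corollary}\label{time}
Let $y\sim N(0,\sigma^2)$ with $\sigma\ge1$, let
$s\,|\,y\sim N(\lambda(y),I_d)$, and let $x$ be an invertible mixture of $s$.
Suppose that $\lambda\in C^1$, $|\lambda'|\le1$, and
$\int_n^{n+1}\lambda'\lambda'^\top dy\succeq\kappa_0^2I$ for all integers $n$,
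where $\kappa_0>0$. Put $L^2=4\sigma^2+2$. Every model with $d$ features and
$J\le\kappa_0^2\delta$, where $0<\delta\le1/e$, satisfies
\[
 \Err(h)\le CL^2\,\delta\exp\big(C\sqrt{\log(1/\delta)}\big)
\]
with an absolute constant $C$.
\end{corollary}

\paragraph{Relation with Existing Guarantees:}
\citet{LF} gave finite-sample guarantees for contrastive nonlinear ICA, in
terms of cross-derivatives and under smoothness assumptions on the learned
functions. \citet{Nelson} obtained near-identifiability under local
bi-Lipschitz conditions. \citet{Nic} bounded the linear recovery error of an
alignment loss through a spectral gap, for encoders constrained to preserve the
latent distribution. Theorem~\ref{main} constrains only the output dimension of
the encoder. Poincar\'e constants also govern the efficiency of score matching
\citep{KHR}, in a setting where the sufficient statistics are known.

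\subsection{Softmax Models}
\paragraph{Connection to Discrete Labels:}
When $\nu$ is discrete, \eqref{model} is a softmax layer with embedding $h$ and
unembedding $w$. Condition (P) remains meaningful, because $m$ includes
Gaussian noise. The following is an example.

\begin{corollary}\label{lattice}
Let the label $u\in\mathbb Z^d$ have probability proportional to
$e^{-|u|^2/(2\sigma^2)}$ with $\sigma\ge1$, let $s\,|\,u\sim N(u,I_d)$, and let
$x$ be an invertible mixture of $s$. Then (P) holds with $L=C\sigma$, and every
model with $d$ features satisfies $\Err(h)\le C'\sigma^2\,\KL$. The constants
$C,C'$ are absolute.
\end{corollary}

\paragraph{Relation with Existing Guarantees:}
The diversity condition of \citet{RMK} asks that the unembeddings affinely span
$\R^d$. Condition (R2) asks this of the labels that are likely together. The
examples of \citet{N25} show that diversity alone gives no uniform bound in
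terms of the KL divergence. The remedy of \citet{N26} is to control all logits
or to bound all probabilities from below. In Corollary~\ref{lattice} the
probabilities have infimum zero and the logits of unlikely labels are
uncontrolled, yet the cross-entropy controls the representation.

\section{Conclusion}
We proved that approximate conditional density estimation with a log-bilinear
model recovers the true representation, with a dimension-free constant, under a
Poincar\'e inequality and local moment conditions. The result holds for both
likelihood and score matching. Its dependence on $L$ and $\kappa$ is optimal,
and it fails with one redundant feature. We have assumed that the true
distribution is exactly log-bilinear, and we have not studied whether gradient
training reaches a small loss. It remains open whether regularization can
restore stability when the model has more features than necessary.

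\appendix
\section{Proof of Theorem~\ref{main}}\label{app:main}
In this appendix, positive constants denoted by $c$, $C$ or $\gamma$ depend
only on $K$. They and their reciprocals are bounded by polynomials in $K$. We
write $\E[Z;E]$ for $\E[Z1_E]$. Taking $B=\theta\theta^\top$ in (R1) gives
\begin{equation}\label{kurt}
 \E_m(\theta^\top\bar s)^4\le C\big(\E_m(\theta^\top\bar s)^2\big)^2 .
\end{equation}

\subsection{Recovery under a Product Distribution}
The first lemma is known from low-rank matrix estimation \citep{Tu,TMC}. We
include its short proof.

\begin{lemma}\label{align}
Let $\mu',\nu'$ be finite measures. Suppose that $h,s\in L^2(\mu';\R^d)$ and
$w,u\in L^2(\nu';\R^d)$ all have nonsingular second moment matrices. Then there
is an invertible $Q$ with
\[
 \iint\Big[\big((Qh-s)^\top u\big)^2+\big(s^\top(Q^{-\top}w-u)\big)^2\Big]
 d\mu'd\nu'\le3\iint(h^\top w-s^\top u)^2\,d\mu'd\nu' .
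\]
\end{lemma}
\begin{proof}
The claim is unchanged if $(s,u)$ is replaced by $(Ts,T^{-\top}u)$ with $T$
invertible, and likewise for $(h,w)$. Regard each function as an operator from
$\R^d$ to $L^2$, with adjoint denoted by $*$. We may thus assume that
$s^*s=u^*u=\Sigma$ and $h^*h=w^*w$. Let $Z=(h,w)$ and $Z_0=(s,u)$ map into
$L^2(\mu')\oplus L^2(\nu')$. After applying one orthogonal matrix to both $h$
and $w$, we may also assume that $Z^*Z_0\succeq0$.

Take $Q=I$, and put $\Delta=Z-Z_0$, $G=\Delta^*\Delta$ and $S=\Delta^*Z_0$. The
matrix $S$ is symmetric, and the left side of the claim is $\tr(G\Sigma)$.
Expanding the Hilbert--Schmidt norm in two ways gives
\begin{align*}
 \|ZZ^*-Z_0Z_0^*\|^2
 &=\|G+\sqrt2S\|^2+(4-2\sqrt2)\tr(GZ^*Z_0)+4(\sqrt2-1)\tr(G\Sigma),\\
 \|ZZ^*-Z_0Z_0^*\|^2&=4\|hw^*-su^*\|^2-2\|h^*s-w^*u\|^2 .
\end{align*}
Hence $\tr(G\Sigma)\le(\sqrt2+1)\|hw^*-su^*\|^2$.
\end{proof}

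Let $\phi(t)=\sqrt{1+t^2}-1$. This function is even and convex, and it
satisfies
\begin{equation}\label{phi}
 \phi(2t)\le4\phi(t),\qquad t^2\le(2+|t|)\phi(t),\qquad
 \phi(t)\le2(e^t-1-t).
\end{equation}
The next lemma replaces the squared loss by $\phi$ at no cost in the dimension.

\begin{lemma}\label{local}
Suppose that (R1) and (R2) hold at $m$. Let
$D=h^\top w-s^\top u+a(x)+b(y)$, where $h,w$ take values in $\R^d$ and all
functions are measurable. Put $\delta=\E_m\phi(D)$. Then
\[
 \inf_{F\ \mathrm{affine}}\E_m\min\{1,|F(h)-s|^2\}\le C\delta/\kappa^2 .
\]
\end{lemma}
\begin{proof}
We omit the subscript $m$, so that $x$ and $y$ are independent.

\emph{Step 1: reductions.} Take independent copies $x',y'$. Replace $h,s$ by
$h(x)-h(x')$ and $s(x)-s(x')$, and treat $w,u$ in the same way. This removes
$a$ and $b$, and multiplies $\delta$ by at most $16$. A linear map that works
for the differences gives the required affine map on fixing a suitable $x'$. So
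we may assume that $D=h^\top w-s^\top u$ and that $s,u$ are centered. The lower
covariance bounds persist, and the fourth moment bounds in (R2) and
\eqref{kurt} persist up to constants.

Set $h$ and $w$ to zero where their norms exceed a large number. Then, using
independent randomness appended to $x$ and to $y$, replace each by a random
coordinate vector with very small probability. This changes $h$ with
arbitrarily small probability and increases $\delta$ arbitrarily little. So we
may assume that $h,w$ are bounded and have nonsingular second moment matrices.

For fixed vectors $v,z$, put $|v|_u^2=\E(v^\top u)^2$ and
$|z|_s^2=\E(s^\top z)^2$. Then $|v|\le|v|_u/\kappa$ and $|z|\le\sqrt K|z|_s$.
For $R>0$, define
\[
 \Phi(R)=\min_{Q\ \mathrm{invertible}}\ \E\,\phi\Big(\frac{|Qh-s|_u}{R}\Big)
 +\E\,\phi\Big(\frac{|Q^{-\top}w-u|_s}{R}\Big).
\]
The minimum exists, since the objective diverges when $Q$ or $Q^{-1}$ does.
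Also, $\Phi(R)\to0$ as $R\to\infty$, and $\Phi(R/2)\le4\Phi(R)$. We will find
$c_1,C_1$ such that
\begin{equation}\label{boot}
 R\ge\kappa\ \text{ and }\ \Phi(R)\le c_1
 \quad\Longrightarrow\quad\Phi(R)\le C_1\delta/\kappa^2 .
\end{equation}
This suffices. If $4C_1\delta/\kappa^2>c_1$, the lemma is trivial. Otherwise,
start from $R=2^n\kappa$ with $n$ large and halve $R$ repeatedly. We obtain
$\Phi(\kappa)\le C_1\delta/\kappa^2$, and hence
$\E\phi(|Qh-s|)\le C_1\delta/\kappa^2$ for some $Q$.

\emph{Step 2: reweighting.} To prove \eqref{boot}, let $Q$ attain $\Phi(R)$ and
put
\[
 v=Qh-s,\quad z=Q^{-\top}w-u,\quad
 \alpha=\Big(1+\frac{|v|_u^2}{R^2}\Big)^{-1/2},\quad
 \beta=\Big(1+\frac{|z|_s^2}{R^2}\Big)^{-1/2}.
\]
Here $v,\alpha$ are functions of $x$, and $z,\beta$ are functions of $y$. Let
$W=\E[\alpha|v|_u^2]+\E[\beta|z|_s^2]$, so that $R^2\Phi(R)\le W<\infty$. By
concavity of the square root, every vector $v'$ satisfies
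\[
 \phi(|v'|_u/R)\le\phi(|v|_u/R)+\frac{\alpha}{2R^2}\big(|v'|_u^2-|v|_u^2\big),
\]
and similarly for $z$. Therefore $Q$ also minimizes the weighted error $W$ when
$\alpha,\beta$ are held fixed.

Since $(1-\alpha)^2\le\phi(|v|_u/R)$, the Cauchy--Schwarz inequality gives
$\E[(1-\alpha)(\theta^\top s)^2]\le C\sqrt{c_1}\,|\theta|_s^2$. The same holds
for $\beta$ and $u$. For small $c_1$, the weights thus preserve at least half
of each second moment matrix. Apply Lemma~\ref{align} to the distributions of
$x$ and $y$ weighted by $\alpha$ and $\beta$. By the minimality of $Q$,
\begin{equation}\label{W}
 W\le6\,\E[\alpha\beta D^2].
\end{equation}

\emph{Step 3: absorbing large errors.} Let $\Lambda=2\sqrt KR^2/\kappa+4MR$,
with $M\ge1$ to be chosen. Where $\alpha\beta|D|\le\Lambda$, \eqref{phi} gives
$\alpha\beta D^2\le(2+\Lambda)\phi(D)$.

Suppose instead that $\alpha\beta|D|>\Lambda$. We have
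$D=v^\top u+s^\top z+v^\top z$. Since $\alpha|v|_u\le R$ and $\beta|z|_s\le R$,
the last term satisfies $\alpha\beta|v^\top z|\le\sqrt KR^2/\kappa\le\Lambda/2$.
Hence $|D|\le4\max\{|v^\top u|,|s^\top z|\}$. If the maximum is $|v^\top u|$,
then $\alpha|v^\top u|>MR$, and so $|v^\top u|>M|v|_u$. For each fixed $x$, the
fourth moment bound gives
\[
 \E_y\big[(v^\top u)^2;\ |v^\top u|>M|v|_u\big]\le C|v|_u^2/M^2 .
\]
The other case is symmetric. Altogether,
$\E[\alpha\beta D^2]\le(2+\Lambda)\delta+CW/M^2$. Choose $M$ so that
$6C/M^2\le1/2$. Then \eqref{W} yields $W\le12(2+\Lambda)\delta$. Consequently
\[
 \Phi(R)\le C\delta\,(R^{-2}+\kappa^{-1}+R^{-1})\le C_1\delta/\kappa^2,
\]
which is \eqref{boot}.
\end{proof}

\subsection{From Local Maps to a Global Map}
Fix a smooth radial function $\rho:\R^d\to[0,1]$, with a profile independent of
$d$, such that $\rho(r)=|r|^2$ for $|r|\le1/2$, $\rho(r)\ge1/4$ for
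$|r|\ge1/2$, and $\rho(r)=1$ for $|r|\ge1$. Then $\rho(r)$ is comparable to
$\min\{1,|r|^2\}$, we have $|\nabla\rho|^2\le C\rho$, and $\nabla^2\rho$ is
bounded in operator norm. For affine $F:\R^d\to\R^d$, define
\[
 \ell_m(F)=\E_m\rho(F(h)-s),\qquad e(m)=\inf_F\ell_m(F).
\]
By \eqref{tilt}, $\partial_{m_j}\E_mf=\E_m[f\bar s_j]$ for every $f(x)$ bounded
by a polynomial in $|s|$. In particular, the functions $m\mapsto\ell_m(F)$ are
locally Lipschitz uniformly in $F$, so $e$ is locally Lipschitz. Let
$n_m=\E_ms$. For an affine map written as $H(t)=a+B(t-n_m)$, put
$\|H\|_m^2=|a|^2+\|B\|^2$.

\begin{lemma}\label{frame}
There is $\gamma>0$ with the following property. Let $U$ be an open set on
which (R1) holds and $e<\gamma$. For $m\in U$, the function $\ell_m$ has a
unique minimizer $F_m$, which is invertible and smooth in $m$. The affine maps
$G_j=(\partial_{m_j}F_m)\circ F_m^{-1}$ satisfy
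\begin{equation}\label{deriv}
 \sum_{j=1}^d\|G_j\|_m^2\le Ce(m),\qquad\text{and moreover}\qquad
 |\nabla e(m)|^2\le Ke(m).
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: convexity at small loss.} Fix $m\in U$ and $F$, and let
$r=F(h)-s$. By (R1), \eqref{kurt} and Minkowski's inequality, every affine $H$
satisfies $\E_m|H(s)|^2\ge c\|H\|_m^2$ and $\E_m|H(s)|^4\le C\|H\|_m^4$. Also,
$|H(F(h))-H(s)|\le\|H\|_m|r|$. It follows that
\begin{align}
 \E_m\big[|H(F(h))|^4;\,|r|\le1\big]&\le C\|H\|_m^4,\label{four}\\
 \E_m\big[|H(F(h))|^2;\,E\big]
 &\ge\big(c-C\mu_m(E^c)^{1/2}-C\ell_m(F)\big)\|H\|_m^2\label{two}
\end{align}
for every event $E\subset\{|r|\le1/2\}$. Note that
$\mu_m(|r|>1/2)\le4\ell_m(F)$. For a small constant $\gamma_0$, \eqref{two}
therefore gives:
\begin{itemize}
\item[(i)] If $\ell_m(F)\le\gamma_0$, no nonzero $H$ has $H(F(h))=0$ with
probability at least $1-\gamma_0$. In particular, $F$ is invertible.
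\end{itemize}
Near an invertible $F$, the derivatives of $\rho(F(h)-s)$ vanish unless $|h|$
is at most a multiple of $1+|s|$. So $\ell_m(F)$ is smooth in $(F,m)$ there.
Its second derivative in the direction $H\circ F$ is
$\E_m[H(F(h))^\top\nabla^2\rho(r)H(F(h))]$. Use \eqref{two} on
$\{|r|\le1/2\}$, where $\nabla^2\rho=2I$. Use \eqref{four} and Cauchy--Schwarz
on $\{1/2<|r|\le1\}$. After decreasing $\gamma_0$, we obtain:
\begin{itemize}
\item[(ii)] If $\ell_m(F)\le\gamma_0$, this second derivative is at least
$c\|H\|_m^2$.
\end{itemize}

\emph{Step 2: existence and uniqueness.} On the segment between $F$ and $F'$,
the loss is at most $C(\ell_m(F)+\ell_m(F'))$. Choose $\gamma\le\gamma_0$ with
$2C\gamma\le\gamma_0$. By (i) and (ii), $\ell_m$ is strictly convex on the
segment between any two maps of loss below $\gamma$. So it has at most one
critical point of loss below $\gamma$.

A minimizing sequence is bounded. Otherwise, after normalization, a subsequence
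would converge to an affine map $F_\infty\ne0$. Along it, the integrand tends
to one wherever $F_\infty(h)\ne0$, so this event has probability at most
$\gamma$. That contradicts (i) with $H=F_\infty\circ F^{-1}$, for any $F$ of
loss below $\gamma$. Hence a unique minimizer $F_m$ exists. It is smooth in $m$
by (ii), the implicit function theorem, and the uniqueness of critical points.

\emph{Step 3: derivatives.} Now let $r=F_m(h)-s$. For every fixed affine
$\tilde H$, we have $\E_m[\nabla\rho(r)^\top\tilde H(h)]=0$. In particular,
$\E_m\nabla\rho(r)=0$. Differentiate the first identity in $m_j$, substitute
$\tilde H=G_j\circ F_m$, and sum over $j$. Write $G_j(t)=a_j+B_j(t-n_m)$ and
$N^2=\sum_j\|G_j\|_m^2$. By (ii),
\[
 cN^2\le-\E_m\Big[\nabla\rho(r)^\top\Big(\sum_j\bar s_ja_j
 +\sum_j\bar s_jB_j\bar s+\sum_j\bar s_jB_jr\Big)\Big].
\]
The first sum has second moment at most $KN^2$. The second sum may be centered,
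because $\E_m\nabla\rho(r)=0$. Its coordinates are quadratic forms in $\bar s$,
and by (R1) their variances add up to at most $KN^2$. The third sum matters
only where $|r|\le1$. There its norm is at most $\|\sum_j\bar s_jB_j\|$, whose
second moment is at most $KN^2$. Since $\E_m|\nabla\rho(r)|^2\le Ce(m)$,
Cauchy--Schwarz gives $N^2\le CN\sqrt{e(m)}$.

Finally, stationarity of $F_m$ gives $\nabla e=\E_m[\rho(r)\bar s]$. Hence
$|\nabla e|^2\le K\E_m\rho(r)^2\le Ke$.
\end{proof}

\begin{lemma}\label{glue}
Suppose that (P) holds, and let $\pi$ be the probability that (R1) fails within
distance one of $m$. For every measurable $h$ with values in $\R^d$,
$\Err(h)\le CL^2(\E\,e(m)+\pi)$.
\end{lemma}
\begin{proof}
Put $\eta=\E\,e(m)+\pi$. We may assume that $L^2\eta$ is below a small
constant, as the claim is otherwise trivial.

\emph{Step 1: a Poincar\'e inequality with cutoff.} Let $\psi:\R^d\to[0,1]$ be
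continuous, and locally Lipschitz on $U=\{\psi<1\}$, with $\E\psi\le1/4$. Let
$\Xi$ be a smooth map from $U$ to the unit sphere of a separable Hilbert space.
We claim that some $m_*\in U$ satisfies
\begin{equation}\label{cut}
 \E\big[|\Xi(m)-\Xi(m_*)|^2;U\big]\le C\,\E\psi
 +CL^2\,\E\Big[|\nabla\psi|^2+\sum_j|\partial_j\Xi|^2;\,U\Big].
\end{equation}
Let $\chi$ be $3-4\psi$ clipped to $[0,1]$. The map $\chi\Xi$, extended by
zero, is bounded and locally Lipschitz. Applying (P) to each coordinate bounds
$\E|(\chi\Xi)(m)-(\chi\Xi)(m')|^2$ by the last term of \eqref{cut}, where $m'$
is an independent copy of $m$. The event $\psi(m')\le1/2$ has probability at
least $1/2$, so we can fix $m'=m_*$ in it at the cost of a factor two. The
event $\psi(m)>1/2$ contributes at most $8\E\psi$ to the left side. This proves
\eqref{cut}.

\emph{Step 2: two embeddings.} For an invertible $d\times d$ matrix $A$, let
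$\iota(A)\in L^2(\R^{2d})$ be the square root of the density of
$(\xi,A^{-1}(\xi+\xi'))$, where $\xi,\xi'$ are independent standard Gaussian
vectors. The map $\iota$ is smooth, and with absolute constants
\begin{equation}\label{embed}
 |\iota(A)-\iota(A')|^2\asymp\min\{1,\|AA'^{-1}-I\|^2\}.
\end{equation}
To see this, multiply the second block by $A$, and put $T=AA'^{-1}$. The two
covariances become $\Sigma_I$ and $\Sigma_T$, where
$\Sigma_T=\left(\begin{smallmatrix}I&T^\top\\T&2TT^\top\end{smallmatrix}\right)$.
If $\lambda_i$ are the eigenvalues of $\Sigma_I^{-1/2}\Sigma_T\Sigma_I^{-1/2}$,
the left side of \eqref{embed} equals
\[
 2-2\prod_i\Big(\frac{2\sqrt{\lambda_i}}{1+\lambda_i}\Big)^{1/2}
 \asymp\min\Big\{1,\sum_i(\lambda_i-1)^2\Big\}
 \asymp\min\{1,\|\Sigma_T-\Sigma_I\|^2\}
\]
\citep[compare][]{DMR}. Finally, $\|\Sigma_T-\Sigma_I\|\ge\|T-I\|$, and the
reverse inequality holds up to a constant when $\|T-I\|\le1$.

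Similarly, let $\iota'(\theta)$ be the square root of the density of
$N(\theta,I)$. Then
$|\iota'(\theta)-\iota'(\theta')|^2=2-2e^{-|\theta-\theta'|^2/8}
\asymp\min\{1,|\theta-\theta'|^2\}$.

\emph{Step 3: the linear part.} Let $\mathcal B$ be the set where (R1) fails.
Put
\[
 \omega=(1-\mathrm{dist}(m,\mathcal B))_+,\qquad
 \psi=\min\{1,\omega+e/\gamma\}.
\]
Lemma~\ref{frame} applies on $U=\{\psi<1\}$. We have $\E\psi\le C\eta$ and
$\E[|\nabla\psi|^2;U]\le C\eta$. Let $A_m$ be the linear part of $F_m$, so that
$B_j=(\partial_jA_m)A_m^{-1}$. By \eqref{embed} and \eqref{deriv}, the map
$\Xi=\iota(A_m)$ satisfies $\sum_j|\partial_j\Xi|^2\le Ce$. So \eqref{cut}
gives an invertible $A_*$ such that $T_m=A_*A_m^{-1}$ satisfies
\begin{equation}\label{lin}
 \E\big[\min\{1,\|T_m-I\|^2\};U\big]\le CL^2\eta .
\end{equation}

\emph{Step 4: the translation.} Put $\psi'=\min\{1,\psi+\|T_m-I\|^2\}$ on $U$,
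and $\psi'=1$ elsewhere. This function is continuous, and
$\E\psi'\le CL^2\eta$. On $U'=\{\psi'<1\}$, the operator norm of $T_m$ is at
most two. Since $\partial_jT_m=-T_mB_j$, we get
$\E[|\nabla\psi'|^2;U']\le C\eta$.

Define $\Theta(m)=A_*F_m^{-1}(n_m)-n_m$. Differentiation gives
\[
 \partial_j\Theta=(T_m-I)\,\partial_jn_m-T_ma_j .
\]
The vector $\partial_jn_m$ is the $j$-th column of $\Cov_m(s)$. Hence
$\sum_j|\partial_j\Theta|^2\le C(\|T_m-I\|^2+e)$ on $U'$. Apply \eqref{cut}
with $\psi'$ and $\Xi=\iota'(\Theta/L)$, and use \eqref{lin}. We obtain a
vector $\Theta_*$ with
\begin{equation}\label{trans}
 \E\big[\min\{1,|\Theta(m)-\Theta_*|^2/L^2\};U'\big]\le CL^2\eta .
\end{equation}

\emph{Step 5: conclusion.} For $m\in U'$ and $r=F_m(h)-s$,
\[
 A_*h-\Theta_*-s=(\Theta(m)-\Theta_*)+(T_m-I)\bar s+T_mr .
\]
Here $\E_m|(T_m-I)\bar s|^2\le K\|T_m-I\|^2$ and
$\E_m\min\{1,|T_mr|^2\}\le Ce(m)$. The event $m\notin U'$ has probability at
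most $\E\psi'$. Since $L\ge1$, the lemma follows from \eqref{lin} and
\eqref{trans}.
\end{proof}

\subsection{Completion of the Proof}
By Lemma~\ref{glue}, it remains to bound $\E\,e(m)$. Where the local conditions
fail, we use $e\le1$.

For the KL divergence, $D=\log(q/p)$ has the form required in
Lemma~\ref{local}. Since $\E e^D\le1$, \eqref{phi} gives
$\E\phi(D)\le2\E[e^D-1-D]\le2\,\KL$. Averaging Lemma~\ref{local} over $m$
yields $\E\,e(m)\le C\,\KL/\kappa^2+\pi_{\KL}$.

For score matching, fix $m$ satisfying (R3). Project each coordinate of $s$, in
$L^2(\mu_m)$, onto the square-integrable affine functions of $h$. Let $r$ be
the vector of residuals. The distance of $\theta^\top s$ from that space is the
$L^2$ norm of $\theta^\top r$. Since $x$ and $y$ are independent given $m$,
\[
 \E_m|\nabla w^\top h+\nabla b-\nabla u^\top s|^2\ge\E_m|\nabla u^\top r|^2
 \ge\kappa^2\E_m|r|^2\ge c\kappa^2e(m).
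\]
The left side averages to $J$. Hence $\E\,e(m)\le CJ/\kappa^2+\pi_J$.\qed

\section{Proofs of Theorems~\ref{sharp} and~\ref{extra}}\label{app:lower}
We use two facts. First, if $q(y|x)\propto p(y|x)e^{D(x,y)}$, then
$\log t\le t-1$ gives
\begin{equation}\label{klup}
 \KL\le\E[e^D-1-D]\le\tfrac12\E[D^2\max\{1,e^D\}],\qquad
 \text{while}\quad J=\E|\nabla_yD|^2 .
\end{equation}
Second, let $f_1,\dots,f_n$ be fixed, linearly independent random variables
with finite fourth moments. The Paley--Zygmund inequality gives a constant
$c>0$ such that
\begin{equation}\label{pz}
 \E\min\Big\{1,\Big(\sum_i\theta_if_i\Big)^2\Big\}\ge c\min\{1,|\theta|^2\}
 \quad\text{for all }\theta\in\R^n .
\end{equation}
In each construction, we keep the true features in all coordinates not
mentioned. To bound $\Err$ from below, we condition on those coordinates, which
then affect only the intercept of the probe.

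\paragraph{A Construction in One Coordinate:}
Write $s,u$ for $s_1,u_1$, and put $t=s/\sigma$ and $N=u-s$. These are
independent standard Gaussian variables. Given smooth $H,W:\R\to\R^k$, define
$k$ features by $h'(s)=H(s/\sigma)$ and $w'(u)=W(u/\sigma)$. Choose the bias so
that $\partial_u\log q=(h(s)-h(u))^\top w'(u)$. We may then take $D(s,s)=0$ and
\begin{equation}\label{oned}
 \partial_uD(s,u)=\int_s^u\big(1-H(v/\sigma)^\top W(u/\sigma)\big)\,dv .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{sharp}(a)]
Take $k=1$, $H(t)=1+\tau\cos t$ and $W=1/H$. Then
$|1-H(t)W(t')|\le2\tau|t-t'|$ and $H(t)W(t')\ge1/3$. By \eqref{oned},
\[
 |\partial_uD|\le\tau N^2/\sigma,\qquad|D|\le\tau|N|^3/\sigma,\qquad D\le N^2/3 .
\]
So \eqref{klup} gives $\max\{\KL,J\}\le C\tau^2/\sigma^2$. The error of a probe
for $s$ is $\sigma[(A-1)t+A\tau\sin t+a]$ for some scalars $A,a$. Since
$|A-1|+|A|\tau\ge\tau$ and $\sigma\asymp L$, \eqref{pz} gives
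$\Err(h)\ge c\tau^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{extra}]
Let $f,\chi:\R\to[0,1]$ be smooth, with $f=0$ on $(-\infty,2]$, $f=1$ on
$[3,\infty)$, $\chi=0$ on $(-\infty,-1]$ and $\chi=1$ on $[1,\infty)$. Take
$k=2$ and
\[
 H(t)=(1+f(t),\,1+f(-t)),\qquad W(t)=(1-\chi(t),\,\chi(t)).
\]
Then $H(t)^\top W(t')=1+f(t)(1-\chi(t'))+f(-t)\chi(t')$. This lies in $[1,2]$,
and it equals one when $|t-t'|\le1$. By \eqref{oned}, $D$ and $\partial_uD$
vanish when $|N|\le\sigma$. In all cases, $-N^2/2\le D\le0$ and
$|\partial_uD|\le|N|$. Therefore
$\max\{\KL,J\}\le\E[N^2;|N|>\sigma]\le Ce^{-\sigma^2/4}$.

With $F(t)=\int_0^tf$, the error of a probe for $s$ is
\[
 \sigma\big[(A_1+A_2-1)t+A_1F(t)-A_2F(-t)+a\big].
\]
The functions $t,F(t),F(-t),1$ are linearly independent, and
$|A_1+A_2-1|+|A_1|+|A_2|\ge1$. So \eqref{pz} gives $\Err(h)\ge c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}(b)]
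Take $h_1=s_1$, $w_2=u_2$ and
\[
 h_2=s_2+\tau\sigma\sin(s_1/\sigma),\qquad w_1=u_1-\tau u_2\cos(u_1/\sigma).
\]
With a suitable bias,
\[
 D=\tau\kappa_0y_2\Big[\sigma\sin\frac{s_1}\sigma-\sigma\sin\frac{u_1}\sigma
 -(s_1-u_1)\cos\frac{u_1}\sigma\Big].
\]
The bracket is bounded in absolute value by both $N^2/(2\sigma)$ and $2|N|$,
where $N=u_1-s_1$. Its derivative in $u_1$ is bounded by $|N|/\sigma$. The
variable $y_2$ is centered Gaussian, independent of $N$, with variance at most
two. As $|D|\le|Ny_2|/4$, we have $\E e^{2|D|}\le C$. So \eqref{klup} and
Cauchy--Schwarz give $\max\{\KL,J\}\le C\tau^2\kappa_0^2/\sigma^2$.

The error of a probe for $s_2$ is $A_1\sigma t+(A_2-1)s_2+A_2\tau\sigma\sin t+a$.
Since $\tau\sigma\le1$, we have $|A_2-1|+|A_2|\tau\sigma\ge\tau\sigma$.
Dividing by $L$ and applying \eqref{pz} gives $\Err(h)\ge c\tau^2$.
\end{proof}

\section{Proofs of the Corollaries}\label{app:cor}
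\begin{proof}[Proof of Corollary~\ref{logconcave}]
By the Brascamp--Lieb inequality, $(s,u)$ has Poincar\'e constant at most
$\sigma^2$. Tensorizing with $g$ gives (P) with $L^2=2\sigma^2+1$. By
\eqref{true}, $V=V_1(s)+V_2(u)-s^\top u$, where $0\preceq\nabla^2V_i\preceq MI$.
By \eqref{tilt}, the negative log-densities of $s$ and $u$ given $m$ have
Hessians between $I$ and $(M+1)I$. Their Poincar\'e constants are therefore at
most one, and their covariances are at least $(M+1)^{-1}I$ by the Cram\'er--Rao
inequality. Applying the Poincar\'e inequality to linear and quadratic forms
gives (R1) and (R2) for all $m$, with $K=4M+5$ and $\kappa^2=(M+1)^{-1}$. If
$y=u$, then $\nabla u=I$ and (R3) holds as well.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{time}]
Here $u=\lambda(y)$ and $m=2\lambda(y)+\sqrt2g'$, with $g'$ standard Gaussian
and independent of $y$. This gives (P). Given $m$, the vector $s$ is Gaussian
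with covariance $I/2$, so (R1) holds everywhere.

The log-density of $\nu_m$ at $v\in\R$ has derivative
$(m-2\lambda(v))^\top\lambda'(v)-v/\sigma^2$. On the interval
$\mathcal I=[n,n+1)$ containing $y$, its oscillation is at most
\[
 \sqrt2\int_{\mathcal I}|g'^\top\lambda'(v)|\,dv+2+(|y|+1)/\sigma^2 .
\]
By Jensen's inequality, this variable is sub-Gaussian with an absolute
constant. So for $t\ge1$ it exceeds $Ct$ with probability at most $e^{-t^2}$.
Since $y$ has distribution $\nu_m$ given $m$, Markov's inequality shows the
following. With probability at least $1-2e^{-t^2}$, the measure $\nu_m$ gives
mass at least $1/2$ to the intervals $[n,n+1)$ on which the oscillation is at
most $Ct$. For such $m$,
$\E_m[\lambda'\lambda'^\top]\succeq\frac12e^{-Ct}\kappa_0^2I$.
Theorem~\ref{main} now gives $\Err(h)\le CL^2(\delta e^{Ct}+e^{-t^2})$. Take
$t=\sqrt{\log(1/\delta)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{lattice}]
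Given $m$, the vector $s$ is again Gaussian with covariance $I/2$. The
coordinates of $u$ are independent, with probabilities proportional to
$\exp(-a(u_i-m_i/a)^2/2)$ on $\mathbb Z$, where $a=2+\sigma^{-2}\in[2,3]$. By
periodicity in $m_i/a$ and compactness, their variances, central fourth moments
and normalizing sums lie between positive absolute constants. So (R1) and (R2)
hold everywhere with absolute constants.

The coordinates of $m$ are independent. Completing the square shows that the
density of $m_i$ is proportional to the $N(0,4\sigma^2+2)$ density multiplied
by that normalizing sum. The two densities thus agree up to a bounded factor,
and $m_i$ has Poincar\'e constant $O(\sigma^2)$. Tensorization gives (P).
\end{proof}
\end{document}
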